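# The Cost of Stable Region-Based Prediction for Uncertain Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust planners often enclose the reachable states of an uncertain system in simple sets, each computed from the previous one. These sets may diverge even though the system is stable. This work studies how complex they must be to remain bounded. We consider discrete-time linear systems of dimension $d$ whose matrix lies in the convex hull of $M$ matrices that contract a common norm by a factor $\rho<1$, and we set $\alpha=\log M/(4\log(1/\rho))$. For fixed $M$ and $\rho$ with $M\rho^2>1$, the worst-case number of second-order cone constraints per set lies between $d^{\alpha-1/2-o(1)}$ and $Md^{\alpha}$. One constraint is known to suffice when $M\rho^2<1$. When $\alpha$ exceeds an absolute constant, arbitrary semidefinite descriptions still need size $d^{\Omega(\alpha)}$. With $p$ constant parameters in a box, some stable systems of dimension polynomial in $p$ need total size $2^{\Omega(p)}$, even if the box is first partitioned into smaller boxes with separate predictors. The lower bounds use no complexity assumption.

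## 1 Introduction

Robust control considers a system $s_{t+1}=T_\theta(s_t,a_t)$ whose parameter $\theta$ is only known to belong to an ambiguity set $\Theta$. It ranks each policy $\pi$ by its worst discounted return:

$$v^r(\pi)=\min_{\theta\in\Theta}\sum_{t\ge0}\gamma^t r(s_t,a_t).\tag{1}$$

A finite ambiguity set can be handled by simulating every model. For a continuous one, Leurent et al. (2018) enclose the possible states at time $t$ in an interval $\square X_t$ and maximize a lower bound of (1):

$$\hat v^r(\pi)=\sum_{t=0}^H\gamma^t\min_{s\in\square X_t}r(s,\pi(s)).\tag{2}$$

The cheapest enclosures are *region-based* (Puig et al., 2005): the set $X_{t+1}$ is chosen to contain all successors of $X_t$. Their errors compound, and the sets can blow up while every trajectory converges.

Many remedies have been proposed. They include changes of coordinates (Mazenc and Bernard, 2011; Efimov et al., 2013), richer sets (Kühn, 1998; Scott et al., 2016) and subdivision of $\Theta$. Leurent et al. (2019) report that subdivision only delayed the divergence in their driving application. They design a new continuous-time predictor, which is stable when certain matrix inequalities are feasible. This leaves open whether some compact family of sets can follow every system with a given stability margin.

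The best general guarantees that we know come from switched systems. Suppose that $M$ matrices of size $d$ contract a common norm by $\rho$. An invariant ellipsoid exists if $d\rho^2<1$ (Ando and Shih, 1998) or if $M\rho^2<1$ (Blondel and Nesterov, 2005). In general, Ahmadi et al. (2014) obtain an invariant intersection of $O(d^{2\alpha})$ ellipsoids, where

$$\alpha\overset{\text{def}}=\frac{\log M}{4\log(1/\rho)}.\tag{3}$$

Conversely, Ahmadi and Jungers (2016) show that no bound depending only on $d$ and $M$ exists, using planar examples whose margin tends to zero. To our knowledge, no lower bound of the form $d^{\Omega(\alpha)}$ was known at a fixed margin.

Our contribution is threefold. In Section 2, we construct a stable predictor with $O(d^\alpha)$ cone constraints, the square root of the previous size. In Section 3, we show that when $M\rho^2>1$, no choice of coordinates, polytopes, zonotopes or ellipsoids lowers this exponent by more than $1/2$. In Section 4, we extend the obstruction, with a weaker exponent, to all semidefinite-representable sets and to subdivided ambiguity sets. Section 5 draws the consequence for the objective (2).

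## 2 Region-based predictors

We fix the policy and study the closed-loop dynamics. We write $[M]=\{1,\dots,M\}$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

**Assumption 1** (Structure). *The dynamics are $s_{t+1}=A(\theta)s_t$ in $\mathbb R^d$. The map $A$ is affine, and $\Theta$ is a polytope with $M\ge2$ vertices.*

The matrices at the vertices are $A_1,\dots,A_M$. For a word $w\in[M]^t$, we put $A_w=A_{w_t}\cdots A_{w_1}$.

**Assumption 2** (Stability margin). *For some $\rho\in(0,1)$, there is a norm on $\mathbb R^d$ in which every $A(\theta)$ has operator norm at most $\rho$.*

We call such a system *$\rho$-stable*. Its trajectories are $O(\rho^t)$ even if $\theta$ changes at every step.

**Definition.** A **predictor** is a sequence of compact convex sets such that

$$s_0\in X_0,\qquad A(\theta)X_t\subset X_{t+1}\quad\text{for all }\theta\in\Theta\text{ and }t\ge0.\tag{4}$$

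It is **stable** if $\bigcup_tX_t$ is bounded. It **diverges** if, for some $c_0>0$ and $\eta>1$, every $X_t$ contains a point of norm at least $c_0\eta^t$. In all our lower bounds, $c_0$ and $\eta$ depend only on the system and on $s_0$.

**Definition.** Let $N\ge1$. A set has **conic size** at most $N$ if it is the projection of a set defined by affine equations and $N$ constraints $|Cz+c|\le\langle e,z\rangle+f$. It has **semidefinite size** at most $N$ if these constraints are replaced by one linear matrix inequality of order $N$. Auxiliary variables, equations and the dimensions of the cones are not counted. A predictor has size at most $N$ if all its sets do.

An ellipsoid has conic size one. A polytope with $N$ facets or $N$ vertices has conic size at most $N$, and so does a constrained zonotope with $N$ generators. Sizes are subadditive under intersections and Minkowski sums, and do not increase under linear maps.

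**Remark 1** (On the scope of the definition). The sets may be tailored to the system, may use moving linear coordinates, and may be found with unlimited computation. Finite unions are covered, since taking their convex hull preserves (4) and at most doubles their total size. Convex sublevel sets of common Lyapunov functions are covered as constant sequences. We do not cover nonlinear changes of coordinates, or methods that keep a symbolic dependence on $\theta$, such as Taylor models.

Our predictor alternates between two descriptions. During the first half of a cycle it enumerates the possible pasts. During the second half it enumerates the possible futures.

---

**Algorithm 1:** Two-sided prediction

1. Let $\ell$ be the smallest integer such that $\zeta=\sqrt d\,\rho^{2\ell}<1$.
2. Find a centred ellipsoid $E\ni s_0$ with $A_mE\subset\sqrt d\,E$ for all $m$, and $A_wE\subset\zeta E$ for all $w\in[M]^{2\ell}$.
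3. For $0\le t\le\ell$, set $Z_t=\operatorname{conv}\bigcup_{w\in[M]^t}A_wE$.
4. For $\ell<t\le2\ell$, set $Z_t=\{s\in d^{t/2}E:\ A_ws\in\zeta E\text{ for all }w\in[M]^{2\ell-t}\}$.
5. **Return** $X_{2\ell q+t}=\zeta^qZ_t$ for $q\ge0$ and $0\le t<2\ell$.

---

**Theorem 1** (Upper bound). *For every $\rho$-stable system and every $s_0$, Algorithm 1 returns a predictor that shrinks to $\{0\}$. Its conic size is at most $Md^\alpha$, and its semidefinite size is at most $(d+1)Md^\alpha$.*

*Proof.* John's theorem provides $E$, and each half of the cycle uses words of length at most $\ell$. See Appendix A.1. ∎

This bounds the description of the sets. Step 2 is performed once, and still involves about $M^{2\ell}$ matrix inequalities.

## 3 Conic predictors

We use the correspondence between descriptions of convex sets and factorizations of slack matrices, due to Yannakakis (1991) and Gouveia et al. (2013). Let $\mathcal K$ be the cone in a description of $X$: a product of Lorentz cones $\{(a_0,a'):|a'|\le a_0\}$, or a cone of positive semidefinite matrices.

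**Lemma 1** (Factorization). *Suppose that $X$ contains points $g_u$, and that $\langle x,f_v\rangle\le C$ for all $x\in X$ and all $v$. Then there are $a_u,b_v\in\mathcal K$ and $\mu_v\ge0$ such that*

$$C-\langle g_u,f_v\rangle=\langle a_u,b_v\rangle+\mu_v.$$

*Proof.* This known fact follows from conic duality. See Appendix A.2. ∎

**Definition.** A family $(g_u)$ in $\mathbb R^k$ is **$\sigma$-spread** if $|\sum_uc_ug_u|^2\le2k\sum_uc_u^2$ whenever at most $\sigma$ of the coefficients are nonzero.

**Lemma 2** (Wrapping of spread families). *Let $(g_u)_{u\in U}$ and $(f_v)_{v\in V}$ be finite $\sigma$-spread families. Suppose that the numbers $F_{uv}=\langle g_u,f_v\rangle$ satisfy $|F_{uv}|\le\tau\sqrt k$ and have mean square at least $k/2$. Let $X$ be a compact set of conic size at most $N$ that contains every $g_u$. If*

$$(N+1)\,\sigma\le\frac{\min(|U|,|V|)}{8\tau^2},$$

*then $|\langle x,f_v\rangle|\ge\sigma/40$ for some $x\in X$ and $v\in V$.*

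*Proof.* Once $\sigma$ rows and columns are discarded, each cone is almost uncorrelated with $F$. See Appendix A.3. ∎

Up to logarithms, we will have $\sigma\approx k$ and $\tau\approx1$. The true outputs are then of order $\sqrt k$, while the enclosure produces an output of order $k$. We build a system that incurs this loss in every period.

**Theorem 2** (Conic lower bound). *Fix $M$ and $\rho<1$ with $M\rho^2>1$, that is, $\alpha>1/2$. There is $C=C(M,\rho)$ such that, for every large enough $d$, some $\rho$-stable system in $\mathbb R^d$ with $M$ vertices and some initial state have the following property. Every predictor of conic size at most*

$$d^{\alpha-1/2}/(\log d)^C$$

*diverges.*

*Proof.* We apply Lemma 2 to a cycle of random sign matrices. See Appendix A.4. ∎

**Remark 2** (On the threshold and the exponent). The condition $M\rho^2=1$ is an exact threshold. Below it, one ellipsoid suffices in every dimension. Above it, the worst-case size is a positive power of $d$.

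The exponent also links the two methods of Leurent et al. (2018). With $K$ actions, their tree search reaches accuracy $\varepsilon$ within $O(\varepsilon^{-\log K/\log(1/\gamma)})$ expansions. Substituting $(M,\rho,d^{-1/4})$ for $(K,\gamma,\varepsilon)$ gives $d^\alpha$. In the worst case, a stable predictor is therefore nearly as large as a look-ahead tree over the uncertainty.

Interval predictors usually describe their sets by intersections alone. This restriction doubles the leading term of the exponent.

**Theorem 3** (Intersections). *Fix $M$ and $\rho<1$ with $M\rho^2>1$. There is $C=C(M,\rho)$ such that, for every large enough $d$, some $\rho$-stable system in $\mathbb R^d$ with $M$ vertices and some initial state have the following property. Every predictor of the form*

$$X_t=\{s:\ s^\top P_{t,a}s\le c_{t,a}\text{ for }a\in[N]\},\qquad P_{t,a}\succeq0,\quad c_{t,a}\ge0,\tag{5}$$

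*with $N\le d^{2\alpha-1}/(\log d)^C$ diverges.*

*Proof.* One quadratic constraint can exclude only a few members of a suitably scaled spread family. See Appendix A.5. ∎

The count $O(d^{2\alpha})$ of Ahmadi et al. (2014) is thus optimal for intersections, up to a factor $d^{1+o(1)}$. For $\alpha>1$, Algorithm 1 is polynomially smaller on these systems than every stable predictor of the form (5).

Theorem 3 also applies to intervals $\{s:\underline z_t\le C_ts\le\overline z_t\}$ in $N$ redundant, time-varying coordinates, provided that $X_0$ contains $\pm s_0$. Indeed, $X_t\cap(-X_t)$ is then a predictor of the form (5).

## 4 Semidefinite predictors

Lee et al. (2015) showed how to derive lower bounds on semidefinite size from pseudo-expectations. Exponential bounds were recently obtained for matchings (OpenAI, 2026) and for constraint satisfaction problems (Kothari and Lin, 2026; see also arXiv:2612.35578).

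We follow the strategy of Lee et al., and claim no priority for exponential lifting as such. Our application needs a version in which the gap is a fixed power of the dimension and the polynomial can be evaluated by a short cycle. We prove this version in full.

For $u,v\in(\mathbb F_2^b)^n$, define $y(u,v)\in\{\pm1\}^n$ by $y_j=(-1)^{u_j\cdot v_j}$. Let $V^*$ be the set of those $v$ whose $n$ blocks are all nonzero. Expectations over $u$ and over $v\in V^*$ are uniform. For $\lambda>0$, put $\psi_y=\bigotimes_{j=1}^n(1,\,y_j/\sqrt\lambda)^\top$.

**Lemma 3** (Weighted Gram matrices). *Assume that $\lambda+\lambda^2/2\le2^b-1$. For any positive semidefinite matrices $P(u)$ of a common order, there are matrices $Z^v\succeq0$, $v\in V^*$, such that for all $y$,*

$$\mathbb E_u[P(u)\mid y(u,v)=y]=(I\otimes\psi_y)^\top Z^v(I\otimes\psi_y),\qquad \mathbb E_v\|Z^v\|_F^2\le\mathbb E_u\|P(u)\|_F^2.$$

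*Proof.* We take matrix square roots, one block at a time. See Appendix A.6. ∎

**Lemma 4** (A sparse polynomial with a large gap). *There is an absolute integer $b$ with the following property. Let $h\ge35$ and $1\le\kappa\le2^h$ be integers, and let $n=2^{25}\kappa h$. There is a multilinear polynomial $\Phi(u,v)$ in $u,v\in\{\pm1\}^{bn}$ such that:*

1. *$|\Phi|\le1$, and $\Phi$ has at most $2^{(2b+4)h}$ monomials.*
2. *The variables of $u$, and those of $v$, each split into $bh$ classes, and no monomial contains two variables of one class.*
3. *If $2^h-\Phi(u,v)=\operatorname{tr}(P(u)Q(v))$ for all $u,v$, with positive semidefinite matrices of order $N$, then $N\ge2^{3n-1}$.*

*Proof.* We compose a random system of parity constraints with $y(u,v)$ and use Lemma 3. See Appendix A.7. ∎

**Theorem 4** (Semidefinite lower bound). *There are absolute constants $c,\alpha_0>0$ such that the following holds for any fixed $M$ and $\rho<1$ with $\alpha\ge\alpha_0$. For every large enough $d$, there are a $\rho$-stable system in $\mathbb R^d$ with $M$ vertices and an initial state for which every predictor of semidefinite size at most $d^{c\alpha}$ diverges.*

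Since $\theta$ is constant, one may also split $\Theta$ and treat the pieces as separate models. This combines a finite ambiguity set with region-based prediction.

**Definition.** A **subdivided predictor** for $\Theta=[-1,1]^p$ consists of a fixed partition of $\Theta$ into finitely many full-dimensional axis-parallel boxes with disjoint interiors, and one predictor for each box. Each predictor must satisfy (4) only for $\theta$ in its own box. The total size is the sum of their sizes.

**Theorem 5** (Subdivision). *There are absolute constants $\rho_0<1$ and $c,C>0$ such that the following holds for every large enough $p$. There are a $\rho_0$-stable system with $\Theta=[-1,1]^p$ and $d\le p^C$, and an initial state, for which every subdivided predictor of total semidefinite size at most $2^{cp}$ diverges on at least one box.*

*Proof of Theorems 4 and 5.* We realize $\Phi$ as the gain of a feedback loop. A predictor that fails to double over some period yields a factorization of $2^h-\Phi$. See Appendix A.8. ∎

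By Theorem 1, the exponent in Theorem 4 is optimal up to a constant factor. Taking $M=2^p$ shows that the exponent in Theorem 5 is optimal up to a factor $O(\log p)$. The constants in this section are far from optimized.

## 5 Robust control

Table 1 collects the bounds for a fixed number of vertices.

*Table 1: Worst-case size of a stable predictor as $d\to\infty$, for fixed $M$ and $\rho$ with $M\rho^2>1$.*

| Sets | Lower bound | Upper bound |
|---|---|---|
| Intersections (5) | $d^{2\alpha-1-o(1)}$ | $O(d^{2\alpha})$ (Ahmadi et al., 2014) |
| Conic | $d^{\alpha-1/2-o(1)}$ | $O(d^{\alpha})$ |
| Semidefinite, $\alpha\ge\alpha_0$ | $d^{c\alpha}$ | $O(d^{\alpha+1})$ |

Below the lower bounds, the surrogate (2) can lose almost all of the robust value. Here $\square X_t$ is the interval hull of the predicted set, or of the union of the sets of a subdivided predictor.

**Property 1** (Loss of robust value). *Take a system from any of Theorems 2–5, and let $\delta\in(0,1)$. There are a time $t_0$ and a two-action control problem on this system, with rewards in $[0,1]$, such that the following holds whenever $\sum_{t=0}^H\gamma^t>t_0/\delta$. With any predictor covered by that theorem, the maximizer of (2) attains only a fraction $\delta$ of the optimal robust value.*

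*Proof.* The first action irrevocably selects one of two modes, `stop` or `go`. The mode `stop` earns $\delta$ at each step. The mode `go` earns $1$ when the state lies in a bounded box containing all true trajectories, and $0$ otherwise. Their robust values are $\delta/(1-\gamma)$ and $1/(1-\gamma)$.

By divergence, $\square X_t$ is not contained in the box for any $t\ge t_0$, where $t_0$ does not depend on the predictor. The surrogate of `go` is therefore at most $t_0$. That of `stop` is $\delta\sum_{t=0}^H\gamma^t>t_0$. ∎

## 6 Conclusion

We have shown that region-based prediction can always be made stable for systems with a stability margin, and have determined the worst-case exponent of its conic size to within $1/2$. Semidefinite descriptions improve a large exponent by at most a constant factor. With many parameters, a fixed subdivision into boxes does not remove the exponential cost. These obstructions already hold for linear systems, so they apply to any larger class of dynamics.

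The exact conic exponent in $[\alpha-1/2,\alpha]$ remains open. So does the cost of predictors that repartition $\Theta$ online or carry $\theta$ symbolically.

# Supplementary material

## A Detailed proofs

### A.1 Theorem 1

Let $B$ be the unit ball of the norm in Assumption 2. John's theorem gives a centred ellipsoid $E$ with $B\subset E\subset\sqrt d\,B$. Hence $A_wE\subset\sqrt d\,\rho^tE$ for every word of length $t$. A multiple of $E$ therefore satisfies step 2.

We check that $A_mZ_t\subset Z_{t+1}$ for $0\le t<2\ell$. This is immediate for $t<\ell$. Let $Z'_t$ be the set given by the formula of step 4, for $\ell\le t\le2\ell$. Since $A_mE\subset\sqrt d\,E$, we have $A_mZ'_t\subset Z'_{t+1}$. By step 2, the convex set $Z'_\ell$ contains every $A_wE$ with $w\in[M]^\ell$, so $Z_\ell\subset Z'_\ell$. This proves the inclusions.

Finally, $Z_{2\ell}\subset\zeta Z_0$. Thus (4) holds at the vertices of $\Theta$, and on all of $\Theta$ by convexity. The sets are compact and shrink to $\{0\}$ because $\zeta<1$.

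Let $\|\cdot\|_E$ be the norm with unit ball $E$. For $t\le\ell$,

$$Z_t=\Big\{\sum_{w\in[M]^t}A_wz_w:\ \|z_w\|_E\le\lambda_w,\ \sum_w\lambda_w=1\Big\}$$

uses $M^t$ cones. For $t>\ell$, step 4 uses at most $M^{\ell-1}+1\le M^\ell$ cones. The minimality of $\ell$ gives $\rho^{-2(\ell-1)}\le\sqrt d$. As $M=\rho^{-4\alpha}$, we obtain $M^\ell\le Md^\alpha$. Each cone constraint is a linear matrix inequality of order $d+1$, which gives the semidefinite bound. ∎

### A.2 Lemma 1

Write the description of $X$ as a set of affine equations in $z=(x,y)$ together with $\mathcal L(z)\in\mathcal K$, where $\mathcal L$ is affine. Let $\mathcal K'$ be the smallest face of $\mathcal K$ containing all feasible values of $\mathcal L$. Adding the equations $\mathcal L(z)\in\operatorname{span}\mathcal K'$ does not change the feasible set. Some feasible value lies in the relative interior of $\mathcal K'$, so strong duality now holds with dual attainment.

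A face of $\mathcal K$ is either a product of Lorentz cones, rays and zero cones, or a smaller semidefinite cone. In both cases it is self-dual in its span. There are thus $b_v\in\mathcal K'$ and $\mu_v\ge0$ such that $C-\langle x,f_v\rangle=\langle\mathcal L(z),b_v\rangle+\mu_v$ for every feasible $z$. Take $a_u=\mathcal L(z_u)$, where $z_u$ is a feasible point that projects to $g_u$. ∎

### A.3 Lemma 2

**Sums over a spread family.** We use the sorting argument of Candès et al. (2006). Let $a_u$ be vectors in a Euclidean space, with $|a_u|\le\omega_u$. Sort $U$ by decreasing $\omega_u$ and cut it into consecutive blocks $J_0,J_1,\dots$ of size $\sigma$, the last one possibly smaller. For $i\ge1$, each weight in $J_i$ is at most the average weight in $J_{i-1}$.

Apply the spread property to each coordinate of $a_u$ within each block. For every $U_0\subset U\setminus J_0$, this gives

$$\Big|\sum_{u\in U_0}g_u\otimes a_u\Big|\le\sum_{i\ge1}\sqrt{2k\sigma}\,\frac1\sigma\sum_{u\in J_{i-1}}\omega_u\le\sqrt{\frac{2k}\sigma}\sum_{u\in U}\omega_u.\tag{6}$$

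The same inequality holds for $(f_v)$.

**Normalization.** Let $C=\max_{x\in X,\,v\in V}|\langle x,f_v\rangle|$. Apply Lemma 1 and count the term $\mu_v$ as one more cone, of dimension one:

$$C-F_{uv}=\sum_{j=1}^{N+1}\langle a_u^j,b_v^j\rangle.$$

Fix $j$ and let $\bar b=\sum_vb_v^j$. If $\bar b$ is interior to its cone, apply to the $b_v^j$ a cone automorphism that sends $\bar b$ to the axis. Apply its inverse transpose to the $a_u^j$. Otherwise, all the $b_v^j$ lie on one ray, and the term can be rewritten with a cone of dimension one. In both cases, the axial coordinates satisfy

$$\sum_{U\times V}\langle a_u^j,b_v^j\rangle=\Big(\sum_ua_{u,0}^j\Big)\Big(\sum_vb_{v,0}^j\Big).\tag{7}$$

We also have $|a_u^j|\le\sqrt2\,a_{u,0}^j$ and $|b_v^j|\le\sqrt2\,b_{v,0}^j$.

**Correlation.** For each $j$, delete the $\sigma$ indices $u$ with the largest $a_{u,0}^j$ and the $\sigma$ indices $v$ with the largest $b_{v,0}^j$. Call the remaining sets $U_0$ and $V_0$. At most a fraction $1/(4\tau^2)$ of the pairs has been removed, so

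$$\sum_{U_0\times V_0}F_{uv}^2\ge\frac k4|U||V|.\tag{8}$$

By Cauchy–Schwarz, (6) and (7),

$$\Big|\sum_{U_0\times V_0}F_{uv}\langle a_u^j,b_v^j\rangle\Big|=\Big|\Big\langle\sum_{U_0}g_u\otimes a_u^j,\sum_{V_0}f_v\otimes b_v^j\Big\rangle\Big|\le\frac{4k}\sigma\sum_{U\times V}\langle a_u^j,b_v^j\rangle.$$

Sum over $j$ and use $C-F_{uv}\le2C$:

$$\Big|\sum_{U_0\times V_0}F_{uv}(C-F_{uv})\Big|\le\frac{8k}\sigma C|U||V|.$$

Inequality (6) with constant weights gives $|\sum_{U_0\times V_0}F_{uv}|\le(2k/\sigma)|U||V|$. Since $F^2=CF-F(C-F)$, the left side of (8) is at most $(10k/\sigma)C|U||V|$. Hence $C\ge\sigma/40$. ∎

### A.4 Theorem 2

**Cyclic systems.** All our examples have a state space $\mathcal V_0\oplus\dots\oplus\mathcal V_{L-1}$, with the convention $\mathcal V_L=\mathcal V_0$. The matrix $A(\theta)$ maps $\mathcal V_{t-1}$ to $\mathcal V_t$ by $\rho B_t(\theta)$, and $s_0\in\mathcal V_0$. We use two facts.

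- Suppose that every product $B_L(\theta_L)\cdots B_1(\theta_1)$ has norm at most one, for a fixed norm on $\mathcal V_0$. Then all products of the matrices $A(\theta)/\rho$ are uniformly bounded. The system is thus $\rho$-stable for the norm $\sup_{t\ge0}\sup_{w\in[M]^t}\rho^{-t}|A_ws|$. By convexity, it suffices to check the condition at vertices.
- For any predictor, the sections $Y_t=X_t\cap\mathcal V_{t\bmod L}$ form a predictor of no larger size.

Adding coordinates with zero dynamics affects neither fact, so it suffices to build systems of dimension at most $d$.

**Parameters.** Constants in this proof may depend on $M$ and $\rho$. Let $k=M^\nu$ be large, and put $\sigma=\lfloor k/\ln^5k\rfloor$ and $\tau=\ln k$. Let $\ell$ be the largest integer for which $L=2\ell+\nu$ satisfies

$$\rho^L\ge(\ln k)^7/\sqrt k.\tag{9}$$

Since $M=\rho^{-4\alpha}$, we have $M^\ell=\Theta\big(k^{\alpha-1/2}(\ln k)^{-14\alpha}\big)$ and $L=O(\ln k)$. Choose the largest $k$ with $kL\le d$. Then $k=\Omega(d/\log d)$.

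**Random matrices.** Draw two $k\times k$ matrices $G,G'$, and diagonal matrices $D_{t,m}$ for $t\in[2\ell]$ and $m\in[M]$. All their free entries are independent uniform signs. For $w,w'\in[M]^\ell$ and $i,j\in[k]$, let

$$g_{w,i}=\Big(\prod_{t=1}^\ell D_{t,w_t}\Big)Ge_i,\qquad f_{w',j}=\Big(\prod_{t=1}^\ell D_{\ell+t,w'_t}\Big)G'e_j.$$

With probability tending to one:

- **(a)** both families are $\sigma$-spread;
- **(b)** $|\langle g_{w,i},f_{w',j}\rangle|\le\tau\sqrt k$ for all indices;
- **(c)** for every $i,j$, the mean of $\langle g_{w,i},f_{w',j}\rangle^2$ over $w,w'$ is at least $k/2$.

For (a), we use the restricted isometry theorem for bounded orthonormal systems (Rudelson and Vershynin, 2008), in the form of Foucart and Rauhut (2013, Theorem 12.31). Evaluate $n$ orthonormal functions, each bounded by one, at $k$ independent sample points. If $k\ge C_1\sigma\ln^4n$, where $C_1$ is absolute, the $n$ resulting vectors are $\sigma$-spread with probability at least $1-n^{-\ln^3n}$.

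Here the $x$-th coordinates of the vectors $g_{w,i}$ are distinct monomials in the signs of the $x$-th rows of our matrices. These monomials are orthonormal and the rows are independent. As $n=kM^\ell=k^{O(1)}$, the theorem applies. The same holds for the $f_{w',j}$.

For (b), each inner product is a sum of $k$ independent signs. By Hoeffding's inequality, it violates the bound with probability at most $2e^{-\tau^2/2}$. There are only $k^{O(1)}$ pairs.

For (c), the mean equals $k+\xi^\top\Gamma\xi$, where $\xi_x=G_{xi}G'_{xj}$, the diagonal of $\Gamma$ is zero, and

$$\Gamma_{xx'}=\prod_{t=1}^{2\ell}\frac1M\sum_{m=1}^M(D_{t,m})_{xx}(D_{t,m})_{x'x'}\qquad(x\ne x').$$

We have $\mathbb E\|\Gamma\|_F^2\le k^2M^{-2\ell}$. Hence $\|\Gamma\|_F\le kM^{-\ell/2}$ with probability at least $1-M^{-\ell}$. Given $\Gamma$, the $\xi_x$ are independent signs. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives $\mathbb P(|\xi^\top\Gamma\xi|>z\|\Gamma\|_F)\le2e^{-cz}$ for $z\ge1$. Take $z=M^{\ell/2}/2$, which exceeds a positive power of $k$, and a union bound over the $k^2$ pairs $(i,j)$.

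We fix matrices satisfying (a), (b) and (c).

**The system.** Identify $[k]$ with $[M]^\nu$. Let $\Pi_{t,m}$ be the projection onto the coordinates whose $t$-th digit is $m$. Let $\Theta$ be a simplex with $M$ vertices, let every layer be $\mathbb R^k$, and let $s_0=e_1$. At vertex $m$, the successive maps $B_1,\dots,B_L$ are

$$D_{1,m}G,\quad D_{2,m},\ \dots,\ D_{2\ell,m},\quad\frac{\Pi_{1,m}G'^\top}{\tau\sqrt k},\quad\Pi_{2,m},\ \dots,\ \Pi_{\nu,m}.$$

Along the word $(w,w',j)$, their product sends $e_i$ to $\langle g_{w,i},f_{w',j}\rangle\,e_j/(\tau\sqrt k)$. By (b), this product does not increase the $\ell_1$ norm. The system is therefore $\rho$-stable.

**Divergence.** Take a predictor of conic size at most $N$, with $N+3\le M^\ell/(16\tau^2)$. Replace each section $Y_t$ by $\operatorname{conv}(Y_t\cup\{0\})$. This preserves (4) and the largest norm of a point. It costs at most two constraints: multiply the constant terms of the description by a new variable $\lambda\in[0,1]$. Compactness ensures that $\lambda=0$ yields only the origin.

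Let $R_q=2^{q-1}\rho^L/(\sqrt2\,\tau)$. We claim that for every $q\ge1$ there is $I\subset[k]$, with $|I|\ge k/2$, such that $Y_{qL}$ contains $R_qe_i$ or $-R_qe_i$ for each $i\in I$. For $q=1$, this follows from (c) and from convexity.

Assume the claim for $q$. The set $X=Y_{qL+\ell}/(\rho^\ell R_q)$ contains, up to signs, the vectors $g_{w,i}$ with $i\in I$. These signs affect none of (a), (b) and (c). Let

$$J=\{j:\ |\langle x,f_{w',j}\rangle|<\sigma/40\text{ for all }x\in X\text{ and all }w'\}.$$

If $|J|\ge k/2$, then Lemma 2 applies to $U=[M]^\ell\times I$ and $V=[M]^\ell\times J$, because $(N+3)\sigma\le kM^\ell/(16\tau^2)$. It contradicts the definition of $J$. Hence $|J|<k/2$.

For $j\notin J$, choose $x$ and $w'$ that violate the inequality, and apply the word $(w',j)$ to $\rho^\ell R_qx$. We obtain a multiple of $e_j$ in $Y_{(q+1)L}$. By (9), for large $k$ its norm is at least

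$$R_q\,\frac{\rho^L\sigma}{40\,\tau\sqrt k}\ge R_q\,\frac{\ln k}{80}\ge2R_q.$$

Scaling towards the origin proves the claim for $q+1$.

By (c), each $e_i$ starts a trajectory that stays nonzero for a whole period. The exponential growth therefore also holds between multiples of $L$, with constants that depend only on the system. Finally, $M^\ell/(16\tau^2)-3\ge d^{\alpha-1/2}/(\log d)^C$ for a suitable $C$ and large $d$. ∎

### A.5 Theorem 3

Keep $k=M^\nu$ and $\sigma=\lfloor k/\ln^5k\rfloor$. Now let $L=\ell+\nu$, where $\ell$ is the largest integer such that $\rho^L\ge(\ln k)^3/\sqrt k$. Then $M^\ell=\Theta\big(k^{2\alpha-1}(\ln k)^{-12\alpha}\big)$. Again take the largest $k$ with $kL\le d$. Use $s_0=e_1$ and the maps

$$D_{1,m},\ \dots,\ D_{\ell,m},\quad\Pi_{1,m}G'^\top,\quad\Pi_{2,m},\ \dots,\ \Pi_{\nu,m}.$$

Their product along $(w,j)$ is $x\mapsto\langle x,f_{w,j}\rangle e_j$, where $f_{w,j}=(\prod_tD_{t,w_t})G'e_j$ is a sign vector. It does not increase the $\ell_1$ norm, so the system is $\rho$-stable. As in (a), we can choose the signs so that $(f_{w,j})$ is $\sigma$-spread.

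Let $N\le M^\ell/2$. The sections $Y_t$ have the form (5), and $Y_L$ contains every $\rho^Le_j$. Suppose that $Y_{qL}$ contains $Re_i$ for all $i\in I$, where $|I|\ge k/2$. Let $\tilde f_v$ be $f_v$ with its coordinates outside $I$ set to zero.

Consider one constraint $x^\top Px\le c$ of $Y_{qL}$. It satisfies $P_{ii}\le c/R^2$ for $i\in I$. For any set $J$ of $\sigma$ indices, the spread property gives $\sum_{v\in J}f_vf_v^\top\preceq2k\,\mathrm{Id}$. Therefore

$$\sum_{v\in J}\tilde f_v^\top P\tilde f_v\le2k\sum_{i\in I}P_{ii}\le\frac{2k^2c}{R^2}.$$

This constraint thus excludes fewer than $\sigma$ of the points $x_v=(R/k)\sqrt{\sigma/2}\,\tilde f_v$. All the constraints together exclude fewer than $kM^\ell/2$ of them. So for at least $k/2$ values of $j$, some $x_{w,j}$ lies in $Y_{qL}$.

Since $\langle x_{w,j},f_{w,j}\rangle\ge R\sqrt{\sigma/8}$, and $\rho^L\sqrt{\sigma/8}\ge2$ for large $k$, the set $Y_{(q+1)L}$ contains $2Re_j$ for these $j$. Divergence and the stated size follow as in Appendix A.4. ∎

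### A.6 Lemma 3

**One block.** Let $n=1$ and $v\ne0$. Put $P_0=\mathbb E_uP(u)$ and $P_v=\mathbb E_u(-1)^{u\cdot v}P(u)$. The two conditional means are $P_0\pm P_v\succeq0$. Write their positive semidefinite square roots as $G_0\pm G_1$. Then

$$P_0=G_0^2+G_1^2,\qquad P_v=G_0G_1+G_1G_0,\qquad G_0\succeq\pm G_1.$$

Define, in blocks indexed by the new tensor factor,

$$Z^v=\begin{pmatrix}G_0^2&\sqrt\lambda\,G_0G_1\\ \sqrt\lambda\,G_1G_0&\lambda G_1^2\end{pmatrix}\succeq0.$$

Its contraction with $\psi_y$ is $(G_0+yG_1)^2=P_0+yP_v$, as required.

Let $\beta=\operatorname{tr}(G_0^2G_1^2)$. We have three estimates.

- Since $0\preceq G_0^2\preceq P_0$, we have $\|G_0^2\|_F\le\|P_0\|_F$.
- Since $G_0\succeq0$, we have $\|P_v\|_F^2=2\beta+2\operatorname{tr}(G_0\,G_1G_0G_1)\ge2\beta$.
- In an eigenbasis of $G_1$, we have $(G_0^2)_{ii}\ge((G_0)_{ii})^2\ge((G_1)_{ii})^2$. Hence $\operatorname{tr}G_1^4\le\beta$.

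It follows that

$$\|Z^v\|_F^2=\|G_0^2\|_F^2+2\lambda\beta+\lambda^2\operatorname{tr}G_1^4\le\|P_0\|_F^2+\Big(\lambda+\frac{\lambda^2}2\Big)\|P_v\|_F^2.$$

Average over the $2^b-1$ nonzero $v$. The assumption on $\lambda$ and Parseval's identity give

$$\mathbb E_v\|Z^v\|_F^2\le\|P_0\|_F^2+\sum_{v\ne0}\|P_v\|_F^2=\mathbb E_u\|P(u)\|_F^2.$$

**Several blocks.** For each fixed $(u_2,\dots,u_n)$, apply this construction to $u_1$. It yields positive semidefinite matrices $Z^{v_1}(u_2,\dots,u_n)$ of twice the order. For each fixed $v_1$ and $(u_3,\dots,u_n)$, apply it to these matrices as functions of $u_2$, and continue in this way.

No step increases the mean squared Frobenius norm. Contractions are linear, so they commute with the conditional means over the other blocks. Contracting the $n$ factors in reverse order gives the stated identity. ∎

### A.7 Lemma 4

Take $\lambda=2^{2^{30}}$ and $b=2^{31}$. Then $2^b=\lambda^2$, and Lemma 3 applies.

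**Parity constraints.** Split $[n]$ into $h$ groups of size $2^{25}\kappa$. Draw $k=16^h$ sets $S_1,\dots,S_k$, each by picking one element from every group, uniformly and independently. For $I\subset[k]$, let $S_I$ be the symmetric difference of the $S_i$ with $i\in I$. With positive probability,

$$|S_I|\ge h|I|/2\qquad\text{whenever }|I|\le2\kappa.\tag{10}$$

To see this, let $|I|=a\ge1$ and reveal the $ah$ picks in order. Each repeats an earlier pick with conditional probability at most $2^{-24}$. If there are at most $ah/4$ repeats, then at least $ah/2$ elements are picked exactly once. So $I$ violates (10) with probability at most $2^{ah}2^{-6ah}$. There are at most $2^{4ah}$ sets of size $a$, and $\sum_{a\ge1}2^{-ah}<1$.

Fix sets satisfying (10), and write $y^S=\prod_{j\in S}y_j$. By Hoeffding's inequality and a union bound over $y\in\{\pm1\}^n$, there are signs $\epsilon_i$ such that

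$$\varphi(y)=\frac1{\sqrt{2k(n+1)}}\sum_{i=1}^k\epsilon_iy^{S_i}$$

satisfies $|\varphi|\le1$. Let $\Phi(u,v)=\varphi(y(u,v))$, where bits are identified with signs.

Each term of $\varphi$ depends on $2bh$ of these signs, so it expands into at most $2^{2bh}$ monomials. This proves item 1. Define a class by fixing a side ($u$ or $v$), a group, and a position in $[b]$. Each $S_i$ meets each group once, which proves item 2.

**A pseudo-expectation.** We use the functional of Grigoriev (2001) and Schoenebeck (2008). Define a linear functional $\tilde{\mathbb E}$ on functions of $y$ by

$$\tilde{\mathbb E}\,y^S=\prod_{i\in I}\epsilon_i\quad\text{if }S=S_I\text{ with }|I|\le\kappa,\qquad\tilde{\mathbb E}\,y^S=0\quad\text{otherwise}.$$

The set $I$ is unique by (10). We have $\tilde{\mathbb E}1=1$. The conditions on $h$ and $\kappa$ imply $8(n+1)\le4^h$, so

$$\tilde{\mathbb E}\varphi=\frac{4^h}{\sqrt{2(n+1)}}\ge2^{h+1}.\tag{11}$$

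Let $D=\kappa h/4=2^{-27}n$. For sets of size at most $D$, write $S\sim S'$ if $S\triangle S'=S_I$ for some $I$ with $|I|\le\kappa$. This relation is transitive. Indeed, two steps give $S\triangle S''=S_{I\triangle I'}$ with $|I\triangle I'|\le2\kappa$, and (10) then forces $|I\triangle I'|\le4D/h=\kappa$. The signs multiply along these steps. The matrix $(\tilde{\mathbb E}\,y^{S\triangle S'})_{|S|,|S'|\le D}$ is therefore block diagonal, with blocks $\xi\xi^\top$ for sign vectors $\xi$. In particular, it is positive semidefinite.

The matrix $W=\tilde{\mathbb E}\,\psi_y\psi_y^\top$ has entries $\lambda^{-(|S|+|S'|)/2}\,\tilde{\mathbb E}\,y^{S\triangle S'}$. Write $W=W_0+W_1$, where $W_0$ keeps the entries with $|S|,|S'|\le D$. Then

$$W_0\succeq0,\qquad\|W_1\|_F\le2^n\lambda^{-D/2}=2^{-3n}.\tag{12}$$

**Factorizations.** Consider a factorization as in item 3. After restricting to the span of the ranges of the $Q(v)$, which does not increase $N$, their convex hull contains a positive definite matrix. Let $\bar Q$ maximize the determinant on this hull. Replacing $Q(v)$ by $\bar Q^{-1/2}Q(v)\bar Q^{-1/2}$ and $P(u)$ by $\bar Q^{1/2}P(u)\bar Q^{1/2}$, we may assume that $\bar Q$ is the identity.

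First-order optimality gives $\operatorname{tr}Q(v)\le N$. Moreover, $\operatorname{tr}P(u)$ is a convex combination of values of $2^h-\Phi$. Thus

$$\|Q(v)\|_F\le N,\qquad\|P(u)\|_F\le2^{h+1}.$$

Fix $v\in V^*$, and average the factorization over the $u$ with $y(u,v)=y$. Lemma 3 gives

$$2^h-\varphi(y)=\operatorname{tr}\big[(Q(v)\otimes\psi_y\psi_y^\top)Z^v\big]\qquad\text{for all }y.$$

Apply $\tilde{\mathbb E}$ to both sides. By (11) and (12),

$$-2^h\ge\operatorname{tr}\big[(Q(v)\otimes W)Z^v\big]\ge-N\,2^{-3n}\,\|Z^v\|_F.$$

By Lemma 3, some $v$ has $\|Z^v\|_F\le2^{h+1}$. Hence $N\ge2^{3n-1}$. ∎

### A.8 Theorems 4 and 5

**The loop.** Let $\Phi$ be given by Lemma 4, with $K$ monomials. Write $\Phi(u,v)=\langle g_u,f_v\rangle$. The vector $g_u\in\mathbb R^K$ lists the $u$-parts of the monomials, and $f_v$ lists their $v$-parts multiplied by the coefficients.

Split the variables of $u$ into $L/2$ batches, followed by $L/2$ batches for those of $v$. Consider a cyclic system with $\mathcal V_0=\mathbb R$, all other layers equal to $\mathbb R^K$, and $s_0=1$. Step $t$ multiplies coordinate $i$ by the variables of batch $t$ that occur in monomial $i$. The first step begins by copying the scalar to all coordinates. The last step ends by summing the coordinates, weighted by the coefficients of $\Phi$.

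The product of the $B_t$ over a period is a value of $\Phi$, so the system is $\rho$-stable. Its dimension is at most $KL$. In both theorems we will ensure that

$$\rho^L2^h\ge2.\tag{13}$$

**Parameters for Theorem 4.** Let $\alpha_0=2^{26}b$, and put

$$\kappa=\lfloor\alpha/\alpha_0\rfloor,\qquad h=\Big\lfloor\frac{\log_2d}{2b+5}\Big\rfloor,\qquad\mu=\lfloor\log_2M\rfloor.$$

For large $d$, Lemma 4 applies, and $\alpha h/4\le bn\le\alpha h/2$. Use batches of at most $\mu$ variables, with $L=2\lceil bn/\mu\rceil$. Let $\Theta$ be a simplex with $M$ vertices. At each step, assign sign patterns of the batch to the vertices so that every pattern occurs, and extend the resulting matrices affinely.

Since $\log_2(1/\rho)\le\mu/(2\alpha)$, we have

$$L\log_2(1/\rho)\le\frac{bn}\alpha+2\log_2(1/\rho)\le h-1$$

for large $d$, which is (13). Also $L\le2^h$ for large $d$, so $KL\le d$. Finally, $2^n\ge d^{c\alpha}$ for an absolute constant $c>0$.

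**Parameters for Theorem 5.** Let $h=\lceil\log_2p\rceil$ and $\kappa=\lfloor p/(2^{26}bh)\rfloor$. For large $p$, Lemma 4 applies, and $p/2\le2bn\le p$. Identify the variables of $\Phi$ with the first $2bn$ coordinates of $\theta$, and leave the others unused.

Take the classes of Lemma 4 as batches, so that $L=2bh$. By item 2, the map $A(\theta)$ is affine on $[-1,1]^p$. With $\rho=\rho_0=2^{-1/(4b)}$, we have $\rho^L2^h=2^{h/2}\ge2$. Moreover, $KL\le p^C$ for an absolute constant $C$, and $2^n\ge2^{p/(4b)}$.

**Divergence.** In Theorem 5, identify each pair $(u,v)$ with the vertex of $\Theta$ whose unused coordinates equal $1$. Each such vertex belongs to exactly one box of the partition, because two full-dimensional boxes sharing a vertex of $\Theta$ have overlapping interiors. The pairs in box $a$ form a product $U_a\times V_a$. We discard the boxes for which this product is empty. In Theorem 4, we use a single product that contains all pairs.

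Let $N_a$ be the semidefinite size of predictor $a$, and let $Y_t$ be its sections. Put $R_q=\max\{|z|:z\in Y_{qL}\}$, so that $R_0\ge1$. For $0<t<L$, the section $Y_{qL+t}$ contains a vector whose entries are all $\pm\rho^tR_q$. Hence the predictor diverges if $R_{q+1}\ge2R_q$ for all $q$.

Suppose instead that, for every $a$, this inequality fails at some first index $q$. Then $R_q>0$. For a suitable sign, the set

$$X=\pm\,Y_{qL+L/2}\big/(\rho^{L/2}R_q)$$

contains $g_u$ for all $u\in U_a$. Completing the period and using (13), we get, for all $x\in X$ and $v\in V_a$,

$$|\langle x,f_v\rangle|\le\rho^{-L}R_{q+1}/R_q\le2^h.$$

By Lemma 1, the restriction of $2^h-\Phi$ to $U_a\times V_a$ has a positive semidefinite factorization of order $N_a+1$. Extend its two factors by zero outside $U_a$ and $V_a$, and take the block-diagonal sum over $a$. Since the products $U_a\times V_a$ partition all pairs, this factorizes $2^h-\Phi$ everywhere. Its order is at most $2\sum_aN_a$.

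Lemma 4 now gives $\sum_aN_a\ge2^{3n-2}>2^n$. Thus, if the total size is at most $2^n$, some predictor diverges. With the parameters chosen above, this proves both theorems. ∎
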